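# The Decidability of Robot Games on Hyperbolic, Polycyclic and 3-Manifold Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robot game on a group, two players without control states take turns multiplying the position by elements of two finite sets, and one of them tries to reach the identity. We prove that on a hyperbolic group the winner can be decided exactly when the group is virtually free. On virtually polycyclic groups, compact 3-manifold groups, finitely generated Coxeter groups and Baumslag–Solitar groups, it can be decided exactly when the group is virtually free or virtually $\mathbb Z^2$. The positive answer for $\mathbb Z^2$ contradicts a published undecidability theorem.

## 1 Introduction

A robot game [DR13] has two players, a reacher and an opponent, each with a finite set of moves. The same moves are available at every position, and the reacher wants a round to end at the origin. Positions are usually integer vectors, but the definition makes sense in any group. The one-player version is then the submonoid membership problem.

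Arul and Reichert [AR13] solved these games on $\mathbb Z$. Their algorithm rests on the fact that the winning positions form a monoid, and they asked whether regularity of this kind also suffices on a grid. We ask on which groups it suffices, and we give the answer for several large classes.

**Theorem 1.** *Let $G$ be a finitely generated group that is hyperbolic, virtually polycyclic, the fundamental group of a compact 3-manifold, a Coxeter group or a Baumslag–Solitar group. Robot games on $G$ are decidable if, and only if, $G$ is virtually free or virtually $\mathbb Z^2$.*

For example, the games are decidable on the fundamental group of the torus and undecidable on that of every closed surface of higher genus.

The main part of the proof is the hyperbolic case, where the monoid property is the obstacle. If the winning set contains a computation, then every winning position starts another copy of it. In a surface group there is no room to move these copies out of the way. Our solution is to make each copy serve as a communication channel for the larger ones. We run this construction on a finite-state version of the hyperbolic plane, which we build inside every one-ended hyperbolic group.

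The monadic second-order theory of a Cayley graph is decidable exactly for virtually free groups [MS85, KL05]. Among hyperbolic groups, the same dichotomy holds for the domino problem [ABM19, Bar23]. Those problems allow a colouring of the group, whereas a robot game defines a single set, which is always a monoid. Undecidability was known for related games on words and braids [HHNP14], and was stated for $\mathbb Z^3$ in [Rei15]. For one player, control states can be eliminated in groups with infinitely many ends [LS10]. Our geometric step is a finite-state form of a theorem of Bonk and Kleiner [BK05]. It borrows from Tukia [Tuk96] the idea of straightening an arc by minimising a cost. Substitution trees were used for surface groups in [ABM19].

The case $G=\mathbb Z^2$ of Theorem 1 contradicts the theorem of Niskanen, Potapov and Reichert [NPR16, NPR20] that two-dimensional robot games are undecidable. We give a self-contained proof and comment on the conflict in Section 3.

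## 2 Definitions

A *robot game* on a finitely generated group $G$ is a pair $(U,V)$ of nonempty finite subsets of $G$. In a round that starts at $x$, the opponent picks $v\in V$, the reacher picks $u\in U$, and the round ends at $xvu$. The reacher wins if the play starts at $1$ or a round ends at $1$. Let
$$\mathrm{Pre}(X)=\{x\in G\mid \forall v\in V\ \exists u\in U:\ xvu\in X\}.$$
The *winning set* $\mathrm{Win}$ is the least set $X$ with $1\in X$ and $\mathrm{Pre}(X)\subseteq X$. Each of its elements is obtained after finitely many applications of $\mathrm{Pre}$.

Robot games on $G$ are *decidable* if an algorithm, given words for the elements of $U$ and $V$ and for a position $x_0$, tells whether $x_0\in\mathrm{Win}$. The group is fixed. Undecidability passes from a finitely generated subgroup to $G$.

The first property is the observation of [AR13], which does not need commutativity.

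**Proposition 2.** *The winning set is a submonoid of $G$.*

*Proof.* Let $x,y\in\mathrm{Win}$. From $xy$, a winning strategy for $y$ leads to $x$, and the reacher wins from there. ∎

We specify games by rules. A *rule* is a nonempty finite list $R$ of elements of $G$. Given a finite family $\mathcal R$ of rules, a set $X$ is *closed* if $xR\subseteq X$ implies $x\in X$, for all $x\in G$ and $R\in\mathcal R$. We write $\mathrm{cl}(\mathcal R)$ for the least closed set containing $1$.

A *menu* is a choice of one element from each rule. The number of menus depends only on the lengths of the rules. For all $x$ and $X$, some rule satisfies $xR\subseteq X$ if, and only if, $xM$ meets $X$ for every menu $M$.

**Lemma 3.** *Let $V\subseteq G$ be finite, let $v\mapsto M_v$ map $V$ onto the menus, and let $U=\{v^{-1}a\mid v\in V,\ a\in M_v\}$. Let $X$ be a closed set containing $1$. Suppose that $xM$ meets $X$ for every $x\in\mathrm{Pre}(X)$ and every menu $M$. Then $\mathrm{cl}(\mathcal R)\subseteq\mathrm{Win}\subseteq X$.*

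*Proof.* If $xR\subseteq \mathrm{Win}$, the reacher answers $v$ by $v^{-1}a$, where $a$ is the element that $M_v$ chooses from $R$. Hence $\mathrm{Win}$ is closed. The hypotheses on $X$ give $\mathrm{Pre}(X)\subseteq X$. ∎

All our reductions start from one problem. Let $\Gamma$ be a finite alphabet with at least two letters, one of which is $\top$. Let $\#\notin\Gamma$ and $F:(\Gamma\cup\{\#\})^2\to\Gamma$. The *triangle* of $F$ has rows $c_a\in\Gamma^a$ for $a\ge0$, defined by
$$c_{a+1}(j)=F\big(c_a(j-1),c_a(j)\big)\qquad(0\le j\le a),$$
where $c_a(j)=\#$ outside $0\le j<a$.

**Lemma 4.** *It is undecidable whether $\top$ occurs in the triangle of a given $F$.*

*Proof.* Run a Turing machine on the blank tape. Row $2t+1$ can hold the cells $-t,\dots,t$ at time $t$, with the state written on the scanned cell. Row $2t+2$ holds the pairs of adjacent entries. Two adjacent pairs determine a cell at time $t+1$, with $\#$ read as blank. The letter $\top$ signals halting. ∎

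We describe computations by *facts* $p(z)$, where $p$ is one of finitely many predicates and $z$ is a place, and by *clauses* "conclusion $\leftarrow$ premises". A fact is *derivable* if it follows from the initial facts by finitely many applications of clauses. Several conclusions written together abbreviate several clauses.

## 3 The decidable cases

**Theorem 5.** *Robot games on a virtually free group are decidable.*

*Proof.* The winning set is definable in monadic second-order logic over the rooted Cayley graph, whose theory is decidable [MS85]. ∎

**Theorem 6.** *Robot games on a virtually $\mathbb Z^2$ group are decidable.*

*Proof.* Let $Z\cong\mathbb Z^2$ be normal of finite index $k$ in $G$. We use additive notation inside $Z$. Call a subset of $G$ *semilinear* if its trace on each coset of $Z$ is semilinear. We prove that $\mathrm{Win}$ is semilinear.

This is enough. We can enumerate the winning positions. We can also enumerate the semilinear sets $X$ and test, in Presburger arithmetic, whether $1\in X$, $\mathrm{Pre}(X)\subseteq X$ and $x_0\notin X$. One of the two searches succeeds.

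It even suffices to find a semilinear set that agrees with $\mathrm{Win}$ outside a finite union of points and half-lines $\{(z+jp)g\mid j\in\mathbb N\}$. Indeed, stop a play when a round ends outside this union, and let the semilinear set name the winner. Give half-lines with the same direction a common period $p$. What remains is a reachability game with one counter $j$ and an ultimately periodic target. Its winning region is ultimately periodic, because pushdown reachability games with regular targets have regular winning regions [Cac02].

*The group generated by the winning set.* Let $W_0=\mathrm{Win}\cap Z$ and $\Lambda=W_0-W_0$. For $w\in\mathrm{Win}$ and $c\in W_0$, we have
$$wcw^{-1}=(wcw^{k-1})w^{-k}\in\Lambda\qquad\text{and}\qquad w^{-1}=w^{-k}w^{k-1}.$$
Hence $H=\Lambda\cdot\mathrm{Win}$ is a group and $H\cap Z=\Lambda$. Every finite subset of $H$ is sent into $\mathrm{Win}$ by left multiplication by some $c\in W_0$.

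If $\Lambda$ has rank at most one, then $H$ is a finite union of points and half-lines and we are done. Suppose it has rank two. Choose representatives $g_i\in\mathrm{Win}$ of the cosets of $\Lambda$ in $H$, including $1$. Write $h=\pi(h)g_i$ with $\pi(h)\in\Lambda$. We call $i$ the state of $h$, and we locate $h$ at the point $\pi(h)$ of the plane. Let $C$ be the closed convex cone spanned by $W_0$.

(a) *All winning positions are within bounded distance of $C$.* If $h$ is winning and has state $i$, then $hg_i^{k-1}=\pi(h)+g_i^k$ lies in $W_0$.

(b) *If $C_0$ is spanned by finitely many elements of $W_0$, then all positions of $H$ in some translate $c+C_0$ are winning.* Every point of $C_0\cap\Lambda$ is an element of $W_0$ plus a bounded remainder $e$. Choose $c\in W_0$ such that all the finitely many elements $ceg_i$ are winning.

If $C$ is the plane, (b) gives $\mathrm{Win}=H$. Otherwise $C$ has two boundary rays. By (b), if a closed cone lies in the interior of $C$ except for its apex, then all but finitely many positions of $H$ within a given distance of that cone are winning.

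*Near a boundary ray.* Choose nonzero linear forms $f,g$ with $f\ge0$ on $C$, and $f=0<g$ on the ray. For small $\varepsilon>0$, the ray $\{f=\varepsilon g>0\}$ is interior to $C$, and $\varepsilon g-f$ is positive at some $w\in W_0$.

Consider the finite arena whose vertices are the states $i$ and the pairs $(i,v)$. Its edges are the opponent's moves and those moves of the reacher that end the round in $H$. Each round is labelled by the change in $\pi$. Since all positions $w^jg_i$ are winning, the reacher can force an arbitrarily large decrease of $\varepsilon g-f$ from every vertex. By positional determinacy of mean-payoff games [EM79], the reacher has a positional strategy under which every cycle has a label $d$ with $f(d)>\varepsilon g(d)$.

There are finitely many positional strategies, so one of them works for a sequence of values $\varepsilon\to0$. Its cycles also satisfy $f(d)\ge0$. Fix a small $\varepsilon$ in this sequence. Under this strategy, $f$ never drops by more than a constant and $\varepsilon g-f$ tends to $-\infty$. A play that starts in the region $B\le f\le\varepsilon g$ therefore passes within bounded distance of the ray $\{f=\varepsilon g>0\}$, far from the origin if $B$ is large. So, for large $B$, all positions of $H$ in this region are winning.

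The boundary ray is rational. Otherwise every cycle has $f(d)>0$, since $d\neq0$. For small $\varepsilon$ in the sequence, every simple cycle then has $(f+\varepsilon g)(d)>0$. The same argument shows that all positions of $H$ with $f+\varepsilon g\ge B$ and $f\le\varepsilon g$ are winning. Some of them are arbitrarily far from $C$, which contradicts (a).

Thus $\mathrm{Win}$ agrees with the semilinear set $\{h\in H\mid\pi(h)\in C\}$ except within bounded distance of two rational rays. ∎

The reduction in [NPR16] stores a control state in the low digits of a counter and relies on the opponent to punish any corruption of these digits. By Proposition 2, however, the residues of winning positions modulo any integer form a group. Once a residue occurs, all its multiples occur, whatever carries they produce. We believe that this is where the reduction fails, but Theorem 6 does not depend on this diagnosis. The undecidability result of [NPR16] for games with control states is not affected.

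## 4 Undecidability above a grid

One direction transverse to a grid is enough to keep a computation apart from its copies.

**Theorem 7.** *Let $G$ be finitely generated, with a homomorphism $\varphi$ onto $\mathbb Z$ whose kernel contains $\mathbb Z^2$. Robot games on $G$ are undecidable.*

*Proof.* Let $e_1,e_2$ be a basis of $\mathbb Z^2$. The initial facts are $\mathsf{low}(0)$, $\mathsf{high}(0)$, $\mathsf{axis}_1(0)$ and $\mathsf{axis}_2(0)$. Each clause below has $\mathsf{low}(z)$ and $\mathsf{high}(z)$ as additional premises, and $i\in\{1,2\}$.

- $\mathsf{low}(z+e_i),\ \mathsf{high}(z+e_i)\leftarrow$ (no other premise).
- $\mathsf{axis}_i(z+e_i),\ \mathsf{cell}_\#(z)\leftarrow\mathsf{axis}_i(z)$.
- $\mathsf{cell}_{F(\alpha,\beta)}(z)\leftarrow\mathsf{cell}_\alpha(z-e_2),\ \mathsf{cell}_\beta(z-e_1)$.
- $\mathsf{halt}(z)\leftarrow\mathsf{cell}_\top(z)$, and $\mathsf{halt}(z)\leftarrow\mathsf{halt}(z+e_i)$.

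These clauses write $c_a(j)$ at $(a-j,j+1)$. So $\mathsf{halt}(0)$ is derivable exactly when $\top$ occurs in the triangle.

Give the predicates distinct integers $n_p\in[3K,4K]$, with $n_{\mathsf{low}}=3K$ and $n_{\mathsf{high}}=4K$. The *code* of $p(z)$ is $zs^{n_p}$, for an element $s$ chosen below. A clause with conclusion $p(z+e)$ and premises $q_j(z+h_j)$ gives the rule $(s^{-n_p}e^{-1}h_js^{n_{q_j}})_j$. An initial fact $p(0)$ gives the rule $(s^{-n_p})$.

The number $m$ of menus does not depend on $s$. Choose $s_0$ with $\varphi(s_0)=1$ and let $s=s_0^{m+1}$. The rules lie in the subgroup $G'=\varphi^{-1}((m+1)\mathbb Z)$, on which we call $\varphi/(m+1)$ the *level*. Let $X\subseteq G'$ consist of $1$, the codes of derivable facts and all elements of level at least $6K$.

The set $X$ is closed. An initial rule produces an initial code from $1$, and an element of level at least $6K$ from any other element of $X$. For another rule, write the element it produces as $x=ges^{n_p}$, so that $gs^{3K}$ and $gs^{4K}$ are in $X$. If $g$ has level at least $3K$, then $x\in X$. Otherwise, $gs^{3K}\in X$ forces the level of $g$ into $\{-3K\}\cup[0,K]$, and then $gs^{4K}\in X$ forces it to be $0$. Thus $gs^{3K}$ is a code of $\mathsf{low}$, so $g\in\mathbb Z^2$. The levels show that every premise is derivable, hence $x\in X$.

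Associate the opponent move $s_0^i$ with the $i$-th menu, for $1\le i\le m$. If $x\in\mathrm{Pre}(X)$, then each $i$ has an answer $s_0^{-j}a$ leading into $X$, with $1\le j\le m$ and $\varphi(x)+i\equiv j\pmod{m+1}$. This forces $\varphi(x)\equiv0$ and $j=i$. So Lemma 3 applies. As $\mathrm{cl}(\mathcal R)$ contains all derivable codes, $s^{n_{\mathsf{halt}}}$ is winning exactly when $\top$ occurs. ∎

## 5 Undecidability on hyperbolic groups

We first compute a triangle on a tree with clauses that cannot recognise the root. Next we turn the clauses into rules, which already settles the solvable Baumslag–Solitar groups. We then build a suitable tree in any one-ended hyperbolic group and complete the reduction.

### 5.1 Computing without knowing the root

Let $T$ be an ordered tree with root $o$, in which every node has at least two and boundedly many children. We write $\ell x$ and $rx$ for the first and last child of $x$. The other children are *middle* children. Each level is ordered from left to right, and $\lambda x$ denotes the node just before $x$ on its level, if there is one. We treat $o$ as a first child.

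A *start node* is a node that is not a last child. Every node is uniquely of the form $r^az$ with $z$ a start node, and we call $a$ its *age*.

Each start node $z$ will receive a word along the branch $z,\ell z,\ell^2z,\dots$ and reproduce it along $z,rz,r^2z,\dots$. Each time it delivers a letter, it uses the freed place to extend its own copy of the triangle by one row. The root receives nothing, but still computes its triangle.

Let $\Sigma=\Gamma\times\{0,1\}$. Let $\hat c_a\in\Sigma^a$ be the row $c_a$ with flag $1$ on its last letter and $0$ elsewhere. We use a transducer with the following transitions, labelled input/output:
$$\mathit{read}_\alpha\xrightarrow{(\beta,0)/(F(\alpha,\beta),0)}\mathit{read}_\beta,\qquad \mathit{read}_\alpha\xrightarrow{(\beta,1)/(F(\alpha,\beta),0)}\mathit{fetch}_\beta,$$
$$\mathit{fetch}_\alpha\xrightarrow{\sigma/(F(\alpha,\#),1)}\mathit{copy},\qquad \mathit{copy}\xrightarrow{\sigma/\sigma}\mathit{copy}.$$
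Start it in $\mathit{fetch}_\#$ if $a=0$ and in $\mathit{read}_\#$ otherwise. For a letter $\sigma$ and an infinite word $\omega$, it maps $\hat c_a\sigma\omega$ to $\hat c_{a+1}\omega$. It is in a fetch state exactly when it reads this letter $\sigma$.

Here are the clauses at a node $x$, for all letters $\sigma$ and states $q$.

1. $\mathsf{side}_\sigma(x)\leftarrow\mathsf{out}_\sigma(\lambda x)$.
2. $\mathsf{plain}(x)$ holds if $x$ is a middle child; $\mathsf{plain}(\ell x)\leftarrow\mathsf{plain}(x)$; and $\mathsf{in}_\sigma(x)\leftarrow\mathsf{plain}(x),\mathsf{side}_\sigma(x)$.
3. $\mathsf{state}_q(rx)$ holds, for $q=\mathit{fetch}_\#$ if $x$ is a start node and for $q=\mathit{read}_\#$ otherwise.
4. $\mathsf{sym}_\sigma(rx)\leftarrow\mathsf{in}_\sigma(x)$; and $\mathsf{sym}_\sigma(\ell x)\leftarrow\mathsf{state}_q(x),\mathsf{side}_\sigma(x)$.
5. $\mathsf{in}_{\sigma'}(x),\mathsf{state}_{q'}(\ell x)\leftarrow\mathsf{state}_q(x),\mathsf{sym}_\sigma(x)$ for each transition $q\xrightarrow{\sigma/\sigma'}q'$. If $q$ is a fetch state, the premise $\mathsf{sym}_\sigma(x)$ is omitted.
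6. $\mathsf{up}_\sigma(x)\leftarrow\mathsf{state}_q(x),\mathsf{sym}_\sigma(x)$ for fetch states $q$; $\mathsf{up}_\sigma(x)\leftarrow\mathsf{up}_\sigma(\ell x)$; and $\mathsf{out}_\sigma(x)\leftarrow\mathsf{up}_\sigma(rx)$.
7. $\mathsf{halt}(x)\leftarrow\mathsf{in}_\sigma(x)$ for $\sigma\in\{\top\}\times\{0,1\}$; and $\mathsf{halt}(x)\leftarrow\mathsf{halt}(y)$ for each child $y$ of $x$.

**Proposition 8.** *The fact $\mathsf{halt}(o)$ is derivable if, and only if, $\top$ occurs in the triangle.*

*Proof of soundness.* We give each node $y$ an infinite word $I(y)$, indexed from $0$. Let $I(o)$ be any word without $\top$. If $y$ has age $a$ and $I(y)=\hat c_a\sigma\omega$, let $I(ry)=\hat c_{a+1}\omega$. Every other child of $y$ gets $I(y)$ without its first letter.

The intended letter for $\mathsf{in}$ at $y$ is $I(y)_0$, and the one for $\mathsf{out}$ is $I(y)_a$. The letter for $\mathsf{in}$ at $\ell^jy$ is then $I(y)_j$. For a start node $z$, the letter for $\mathsf{out}$ at $r^jz$ is $I(z)_j$.

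Let $y''$ and $y'$ be consecutive children of $y$. Then $\lambda\ell^jy'=r^jy''$, and $y''$ is a start node. So the intended letter for $\mathsf{side}$ at $\ell^jy'$ is $I(y)_{j+1}$. The other intended facts at $\ell^jy'$ are as follows.

- If $y'$ is a middle child, $\mathsf{plain}$ holds.
- If $y'=ry$, the letter for $\mathsf{sym}$ is $I(y)_j$, and the state is that of the transducer after $j$ letters of $I(y)$. For $j\le a$, the letter for $\mathsf{up}$ is $I(y)_a$.

Clauses 1–6 derive only intended facts from intended facts. If $\top$ is absent from the triangle, it is absent from all words $I(y)$, so no fact $\mathsf{halt}$ is derivable. ∎

*Proof of completeness.* Say that $y$ *knows $b$ letters* if a fact $\mathsf{in}$ is derivable at $\ell^jy$ for all $j<b$. We prove the following by induction on $b$.

$(P_b)$ *If a start node $z$ knows $b$ letters, then a fact $\mathsf{out}$ is derivable at $r^jz$ for all $j<b$.*

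The case $b=0$ is empty. Assume $(P_{b-1})$, and let $y$ be a node of any age $a$ that knows $b$ letters. Its first child knows $b-1$ letters. By $(P_{b-1})$ and clauses 1 and 2, so does every middle child, and $\mathsf{side}$ is derivable at $\ell^jry$ for $j<b-1$. Clauses 3–5 now run the transducer on $b$ letters. This has three consequences.

- The node $ry$ knows $b$ letters.
- If $a<b$, clause 6 derives $\mathsf{out}$ at $y$.
- If $a=b$, the next state is a fetch state, so $ry$ knows $b+1$ letters.

Applying the first two to $z,rz,\dots,r^{b-1}z$ proves $(P_b)$. The third also holds for $a=b=0$, by clauses 3 and 5. It shows that $r^ao$ knows $a$ letters for every $a$, and these letters form $\hat c_a$. Clause 7 concludes. ∎

### 5.2 From clauses to rules

We add two predicates $\mathsf{mark}_1$ and $\mathsf{mark}_2$. Both hold initially at $o$, and each is derived at every child of $x$ from $\mathsf{mark}_1(x)$ and $\mathsf{mark}_2(x)$. We also add these two premises to all other clauses at $x$. The marks are derivable everywhere, so Proposition 8 still holds.

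Suppose that the nodes have distinct images $\bar z\in G$, with $\bar o=1$, and *colours* from a finite set. The *offset* of $y$ from $z$ is $\bar z^{-1}\bar y$. Suppose that the colour of a node determines:

- whether it is a first, middle or last child;
- the colours and offsets of its children;
- the offset of its left neighbour, when there is one.

We shall choose a *token* $t_{p,\tau}\in G$ for each predicate $p$ and colour $\tau$. The *code* of $p(z)$ is $\bar z\,t_{p,\tau}$, where $\tau$ is the colour of $z$.

Each instance of a clause at a node, which we call its *pivot*, gives a rule with one element $t^{-1}ht'$ per premise. Here $t$ is the token of the conclusion, $t'$ is the token of the premise, and $h$ is the offset of the premise's node from the conclusion's node. We add two *initial rules* $(t^{-1})$, where $t$ is the token of a mark at $o$. Only finitely many rules arise. For a fixed tree, their expressions in terms of the tokens can be computed from $F$.

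Let $X$ consist of $1$ and the codes of derivable facts.

**Lemma 9.** *Suppose that the tokens satisfy the following conditions.*

- **(C1)** *The codes of all facts are distinct, differ from $1$, and are images of nodes with the colour of $o$.*
- **(C2)** *If $g\,t_{\mathsf{mark}_1,\tau}$ and $g\,t_{\mathsf{mark}_2,\tau}$ are in $X$, then $g$ is the image of a node of colour $\tau$.*
- **(C3)** *Let a rule have a pivot of colour $\tau$ and a premise with token $t_{q,\tau'}$ at offset $h$ from the pivot. If $z$ has colour $\tau$ and $\bar zh\,t_{q,\tau'}\in X$, then $\bar zh$ is the image of the corresponding node ($z$, a child of $z$, or $\lambda z$), and $q$ is derivable there.*

*Then $X=\mathrm{cl}(\mathcal R)$, and $X$ contains the code of $\mathsf{halt}(o)$ exactly when $\top$ occurs in the triangle.*

*Proof.* Induction on derivations gives $X\subseteq\mathrm{cl}(\mathcal R)$. By (C1), $X$ is closed under the initial rules. When another rule applies, (C2) places its pivot at a node of the right colour, and (C3) shows that its premises are derivable there. So it produces the code of a derivable fact. The last assertion follows from (C1) and Proposition 8. ∎

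**Theorem 10.** *Robot games on $\mathrm{BS}(1,n)$ are undecidable for $n\ge2$.*

*Proof.* The group consists of the pairs $(k,c)\in\mathbb Z\times\mathbb Z[1/n]$, with product $(k,c)(k',c')=(k+k',cn^{k'}+c')$. The nodes are the pairs of integers with $k\geq 0$ and $0\le c<n^k$, coloured by $c\bmod n$. The children have offsets $(1,0),\dots,(1,n-1)$, and the left neighbour has offset $(0,-1)$.

For a large $e$, take tokens $t=(e,c_t)$, where the $c_t$ are distinct positive multiples of $n$ below $n^e$. Choose them so that the differences $c_t-c_{t'}$, for $t\neq t'$, are all distinct modulo $n^e$. The residue modulo $n^e$ of the second coordinate of a code identifies its token. This gives (C1) and (C3).

The two elements in (C2) are distinct and have the same first coordinate, so neither is $1$. The difference of their second coordinates identifies their tokens as the two marks of colour $\tau$. This gives (C2).

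For $y\in X$ and $a$ in a rule, the second coordinate of $ya^{-1}$ lies in $n^{-f}\mathbb Z$ for a fixed $f$. Let $m$ be the number of menus, and choose a power $\varepsilon$ of $1/n$ with $2m\varepsilon<n^{-f}$. Associate the opponent move $(0,i\varepsilon)$ with the $i$-th menu. If $(k,c)\in\mathrm{Pre}(X)$, then each $i$ has an answer from a menu $j$ with $c+(i-j)\varepsilon\in n^{-f}\mathbb Z$. So $i-j$ is independent of $i$, and the cases $i=1$ and $i=m$ show that it is zero. Lemmas 3 and 9 give $\mathrm{Win}=X$. ∎

### 5.3 A finite-state plane

Let $G$ be a one-ended hyperbolic group with word length $|\cdot|$ and word metric $d$. We refer to [BH99] for standard facts. The Gromov product $(x|y)=\frac12(|x|+|y|-d(x,y))$ satisfies, for some $\delta\ge1$,
$$(x|z)\ge\min\{(x|y),(y|z)\}-\delta.\tag{1}$$

**Proposition 11.** *There are an ordered tree $T^*$ whose nodes have finitely many types, an injective map $z\mapsto\bar z$ from $T^*$ to $G$, and positive constants $L,\Omega$ with the following properties.*

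- **(S1)** *The type of a node determines the number of its children, which is at least two, together with their types and offsets.*
- **(S2)** *Consecutive nodes of a level have images at distance at most $\Omega$.*
- **(S3)** *If $y$ is $k$ generations below $z$, then $|\bar y|=|\bar z|+kL$ and $d(\bar z,\bar y)\le kL+\Omega$.*

*Proof.* We draw a path on every $L$-th sphere, each obtained from the previous one by a local procedure. The nodes will be short blocks of these paths.

*The spheres.* The *cone type* of $x$ is the set $\{y\mid |xy|=|x|+|y|\}$. There are finitely many cone types [Can84]. For $y$ in this set, the cone type of $xy$ is determined by $y$ and the cone type of $x$. Let $S_n$ be the set of elements of length $n$ that lie on a geodesic ray from $1$. These are the ones whose cone type is infinite.

The boundary $\partial G$ is linearly connected [BK05]. In other words, there is a constant $c$ such that any $\xi,\eta\in\partial G$ lie in a connected set whose points $\zeta$ all satisfy $(\xi|\zeta)\ge(\xi|\eta)-c$. Given $x,y\in S_n$, extend them to rays towards $\xi,\eta$. In the connected set, take a chain from $\xi$ to $\eta$ whose consecutive Gromov products are at least $n$. Replace each point of the chain by the element of length $n$ on a ray towards it. By (1), we obtain an integer $D\ge4\delta$, independent of $n$, such that:

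$(*)$ Any $x,y\in S_n$ are joined by a chain in $S_n$, with steps of length at most $D$, that stays within $d(x,y)+D$ of $x$.

Make $S_n$ a graph by joining elements at distance at most $D$, and let $\rho$ be its path metric. By $(*)$, there is an integer $\Delta\geq 1$, independent of $n$, such that $d\le9D$ implies $\rho\le\Delta$. Set
$$N=25\Delta,\qquad\Omega=(2N+5)D.$$

An *ancestor* of $x\in S_{n+L}$ is an element of $S_n$ on a geodesic from $1$ to $x$. Inequality (1) gives two estimates on $S_{n+L}$.

- **(A)** If $d(x,y)\le2L+s$ with $s\geq0$, then any ancestors of $x$ and $y$ are within $s+D$ of each other.
- **(B)** If $\rho(x,y)\le2^j$, then $d(x,y)\le D+2j\delta$.

Let $Q$ be $2N+1$ times the size of a ball of radius $2L+2D$ in $G$. Since $\log Q=O(L)$, estimate (B) lets us fix $L$ such that $2L\ge\Omega$ and
$$\rho(x,y)\le N\log_2Q\quad\Longrightarrow\quad d(x,y)\le2L.\tag{2}$$

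*Good paths.* A path $x_0x_1\dots$ in $S_n$ is *good* if $\rho(x_i,x_j)\le\Delta$ implies $|i-j|<N$. We cut good paths into consecutive *blocks* of between $N$ and $2N$ edges, labelled odd and even alternately. Distinct blocks that are not adjacent are at $d$-distance more than $9D$.

For $x\in S_n$, choose $x^+\in S_{n+L}$ with ancestor $x$, so that $x^{-1}x^+$ depends only on the cone type of $x$. For a block $B$, let $Y(B)$ be the set of elements of $S_{n+L}$ within $d$-distance $2L+2D$ of some $x^+$ with $x\in B$. It has at most $Q$ elements. By $(*)$, it contains a path between the lifts $x^+$ of the two endpoints of $B$.

Give each $y\in S_{n+L}$ the weight
$$w_B(y)=2^{\rho(y,Y(B))/N}.$$
The weight of a path is the sum of the weights of its vertices. Let $B_1,B_2,\dots$ be the blocks of a good path.

- For odd $B_i$, let $\gamma_i$ be a path of least $w_{B_i}$-weight between the lifts of its endpoints.
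- For even $B_i$ with two neighbours, let $\gamma_i$ be a path of least $w_{B_i}$-weight from the set $\gamma_{i-1}$ to the set $\gamma_{i+1}$.

In both cases the weight is at most $Q$. By (2) and (A), every vertex of weight at most $Q$ has its ancestors within $4D$ of $B_i$. Applying (A) again gives
$$d(\gamma_i,\gamma_j)>2L,\quad\text{hence}\quad\rho(\gamma_i,\gamma_j)>2N,\qquad\text{for }|i-j|\ge2.\tag{3}$$

Let $k\le5\Delta$. Two vertices $x,y$ of $\gamma_i$ with $\rho(x,y)\le k$ are at most $4k$ steps apart on $\gamma_i$. Indeed, within $\rho$-distance $N$ of $x$, all weights are within a factor two of the weight $w$ of $x$. Apart from $x$, a shortest path to $y$ weighs at most $2kw$, whereas any $4k+1$ steps from $x$ weigh more. For the same reason, if $B_i$ is even, a vertex of $\gamma_i$ within $\rho$-distance $k$ of $\gamma_{i\pm1}$ is at most $4k$ steps from the corresponding end of $\gamma_i$.

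We now define a *piece* for each block except the first two and the last two. For even $B_i$, the piece is $\gamma_i$. For odd $B_i$, it is the part of $\gamma_i$ that leads from the end of $\gamma_{i-1}$ to the start of $\gamma_{i+1}$, traversed in whichever direction is needed.

The pieces concatenate to a good path. By (3), two vertices at $\rho$-distance at most $\Delta$ lie on the same piece or on adjacent pieces. In the first case they are at most $4\Delta$ steps apart. In the second, the vertex on the even piece is at most $4\Delta$ steps from the junction. The other is then within $\rho$-distance $5\Delta$ of the junction, hence at most $20\Delta$ steps from it. The total is less than $N$.

By (3), each piece has more than $2N$ edges, so it can be cut into an even number of blocks. We label them alternately, starting with odd, and call them the *children* of the original block.

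*The tree.* For large $n$, the graph $S_n$ contains a $\rho$-geodesic with $9N$ edges. It is a good path with nine blocks. Iterate the construction, and let $T^*$ be the tree of descendants of the middle block. A block with four blocks on each side has children with the same property, so the process continues forever. Let $\bar z$ be the first vertex of the block $z$. Goodness gives injectivity, and (S2) is clear.

Let $z'$ be a child of $z$. The ancestors of $\bar z'$ are within $(2N+4)D$ of $\bar z$. Since $\Omega\le2L$, estimate (A) gives:

$(**)$ Every element of $S_{n+L}$ within $\Omega$ of $\bar z'$ has its ancestors within $\Omega$ of $\bar z$.

Induction on the number of generations now gives (S3).

The *picture* of a block $z$ consists of its label, its sequence of vertices, and the elements of $S_n$ within $\Omega$ of $\bar z$ with their cone types, all up to left translation. There are finitely many pictures. A picture determines the elements of $S_{n+L}$ that have an ancestor in it, together with their cone types. It therefore determines all vertices of weight at most $Q$, the edges between them and their weights.

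Break ties, and cut pieces into blocks, by fixed conventions invariant under left translation. By $(**)$, the offsets and pictures of the children of $B_i$ are then determined by the pictures of $B_{i-2},\dots,B_{i+2}$. Define the *type* of $B_i$ to be the sequence of pictures of $B_{i-4},\dots,B_{i+4}$. It determines the children of $B_{i-2},\dots,B_{i+2}$, which include four blocks on each side of every child of $B_i$. This proves (S1). ∎

### 5.4 The reduction

**Theorem 12.** *Robot games on a one-ended hyperbolic group are undecidable.*

*Proof.* Fix the tree $T^*$ of Proposition 11. It is described by finite data that do not depend on $F$.

*Colours.* Let $z$ be a node with a parent and with two neighbours on its level. Its colour records:

- its type and the parity of its depth;
- the type of its parent and its rank among its siblings;
- the types and offsets of its two neighbours.

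Such nodes exist at depth two. Their children are again such nodes, and the colour of a node determines the colours of its children. Choose a first child $o$ whose colour lies in a bottom strongly connected component of this finite relation on colours. Let $T$ be the subtree rooted at $o$, and multiply all images on the left by $\bar o^{-1}$. Every node of $T$ has a descendant with the colour of $o$, and Section 5.2 applies to $T$.

In each non-initial rule, the token of the conclusion differs from the token of each premise, since either the predicates or the parities differ. Let $H$ be the finite set of offsets in these rules, together with their inverses and $1$.

A *descent* from a node is the offset of one of its descendants. Nodes of the same type have the same descents. Write
$$\kappa(x,y)=(x^{-1}|y)=\tfrac12(|x|+|y|-|xy|)$$
for the cancellation in the product $xy$. By (S3), there is a constant $K_0$ such that $\kappa(\bar z,t)\le K_0$ for every descent $t$ from a node $z$ of $T^*$, and $\kappa(t,t')\le K_0$ for consecutive descents $t,t'$.

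*Tokens.* Besides the tokens $t_{p,\tau}$, we use two tokens $v_M,v'_M$ for each menu $M$, and we give them the colour of $o$. Each token will be a descent from a node of its colour to a node with the colour of $o$. We want a number $K\ge K_0+\max_{h\in H}|h|$ such that, for all distinct tokens $t,t'$ and all $h\in H$,
$$(t|ht')\le K,\qquad(t^{-1}|t'^{-1})\le K,\qquad|t|>3K+2\delta.\tag{4}$$

By (S3), the offsets along the infinite branches below a node form uniform quasi-geodesic rays. These rays have infinitely many limit points. Otherwise they would stay near finitely many geodesic rays, and could not contain exponentially many elements in the first $k$ generations.

Next, take descents $\alpha,\beta$ from $o$ to two incomparable nodes with the colour of $o$. Distinct words in $\alpha,\beta$ give distinct elements of $G$. For any sequence $b_i\in\{\alpha,\beta\}$, the elements $(b_k\cdots b_1)^{-1}$ form a uniform quasi-geodesic ray. By the same count, these rays have infinitely many limit points.

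So we can choose for each token $t$ a limit point $\xi_t$ of the first kind, below a node of its colour, and a limit point $\eta_t$ of the second kind. We choose them one at a time so that $\xi_t\ne h\xi_{t'}$ and $\eta_t\ne\eta_{t'}$ for $t\ne t'$ and $h\in H$.

Let $t$ follow the branch towards $\xi_t$ for $k$ generations, continue to a node with the colour of $o$, and end with the word $b_k\cdots b_1$ belonging to $\eta_t$. As $k\to\infty$, we have $t\to\xi_t$ and $t^{-1}\to\eta_t$. The Gromov products in (4) stay bounded while the lengths tend to infinity. Hence suitable tokens and $K$ exist. Since word length is computable, an exhaustive search finds them.

*Three consequences of (4).* Say that $y$ *fits after* $x$ if $\kappa(x,y)\le K+\delta$. In that case
$$(y^{-1}|(xy)^{-1})=|y|-\kappa(x,y)\ge|y|-K-\delta.\tag{5}$$

**(F1)** *Of two distinct tokens, at least one fits after any given $x$.* Otherwise (1) gives $(t|t')>K$.

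**(F2)** *If tokens $t,t'$ fit after $x,x'$ respectively and $xt=x't'$, then they are the same token.* Indeed, (5) and (1) give $(t^{-1}|t'^{-1})>K$. By (5), we also have $xt\ne1$ whenever a token $t$ fits after $x$.

**(F3)** *If $y$ fits after $x$, $|y|>2K+2\delta$ and $\kappa(y,w)\le K$, then $w$ fits after $xy$.* Otherwise (5) and (1) give $(y^{-1}|w)>K$.

*The conditions of Lemma 9.* In every code, the token fits after the image of the node. So (F2) and injectivity give (C1).

For (C2), one of the two marks fits after $g$ by (F1). Comparing the product with its expression as a code, (F2) shows that $g$ is the image of a node of colour $\tau$.

For (C3), the colour of $z$ shows that $\bar zh$ is the image of the corresponding node of $T^*$, and that this node has the type recorded in $\tau'$. So $t_{q,\tau'}$ fits after $\bar zh$. By (F2) and injectivity, that node lies in $T$ and $q$ is derivable there.

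*The condition of Lemma 3.* Let $V$ consist of all tokens $v_M,v'_M$, each associated with its menu $M$. We claim that every $v\in V$ fits after $ya^{-1}$, for every $y\in X$ and every element $a$ of a rule.

For an initial rule, $ya^{-1}$ is the image of a node with the colour of $o$, and the claim follows. Otherwise $a^{-1}=t'^{-1}h^{-1}t$, where $t$ and $t'$ are the distinct tokens of the conclusion and of a premise. There are two cases.

- Suppose that $y$ is a code $\bar zt'$ with the token $t'$. In our clauses, the conclusion lies at the node of the premise, or at its child, its parent or its right neighbour. The colour of $z$ records the type and offset of that node. So $\bar zh^{-1}$ is the image of a node of $T^*$ with the type of the conclusion's node. Then $ya^{-1}=\bar zh^{-1}t$ is the image of a node with the type of $o$, and $v$ fits after it.
- Suppose that $y=1$, or that $y$ is a code with another token. Then $t'^{-1}$ fits after $y$, trivially or by (4) and (F3). By (4) and (F3) again, $h^{-1}t$ fits after $yt'^{-1}$. Finally, $\kappa(h^{-1}t,v)\le K_0+|h|\le K$, so (F3) shows that $v$ fits after $ya^{-1}$.

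Now let $x\in\mathrm{Pre}(X)$ and let $M$ be a menu. By (F1), some $v\in\{v_M,v'_M\}$ fits after $x$. The reacher has an answer $\tilde v^{-1}a$, with $\tilde v\in V$ and $a\in M_{\tilde v}$, that leads to some $y\in X$. Then $xv=(ya^{-1})\tilde v$. The claim and (F2) give $\tilde v=v$, so $a\in M$ and $xa=y\in X$.

By Lemmas 3 and 9, $\mathrm{Win}=X$. The code of $\mathsf{halt}(o)$ is therefore winning exactly when $\top$ occurs in the triangle of $F$. ∎

## 6 The classification

*Proof of Theorem 1.* Theorems 5 and 6 give the decidable cases. Suppose that $G$ is neither virtually free nor virtually $\mathbb Z^2$.

*Hyperbolic groups.* By accessibility [Dun85], $G$ is the fundamental group of a finite graph of groups with finite edge groups and with vertex groups that are finite or one-ended. Since $G$ is not virtually free, some vertex group is one-ended. It is quasiconvex, hence hyperbolic, and Theorem 12 applies to it.

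*Virtually polycyclic groups.* The Hirsch length is at least three. So $G$ contains a series $1\lhd G_1\lhd G_2\lhd G_3$ with infinite cyclic factors. The group $G_2$ contains $\mathbb Z^2$, and Theorem 7 applies to $G_3$.

*Coxeter groups and compact 3-manifold groups.* We use two known facts. First, such a group is hyperbolic unless it contains $\mathbb Z^2$. Second, it is virtually polycyclic or has finite-index subgroups of arbitrarily large first Betti number. See [Mou88, MV00] for Coxeter groups, and the consequences of geometrisation in [AFW15] for 3-manifolds. By the previous cases, we may assume that a finite-index subgroup contains $\mathbb Z^2$ and has first Betti number at least three. It has a homomorphism onto $\mathbb Z$ that vanishes on this $\mathbb Z^2$, so Theorem 7 applies.

*Baumslag–Solitar groups.* Let $G=\langle a,t\mid ta^mt^{-1}=a^n\rangle$ with $1\le|m|\le|n|$. We have $|n|\ge2$, since otherwise $G$ is virtually $\mathbb Z^2$. If $|m|=1$, then $G$ contains $\mathrm{BS}(1,n^2)$ and Theorem 10 applies. If $|m|\ge2$, the elements $a^n$ and $atat^{-1}$ commute. On the Bass–Serre tree, the first is elliptic of infinite order and the second is hyperbolic, so they generate $\mathbb Z^2$. Both have exponent sum zero in $t$, and Theorem 7 applies. ∎

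## 7 Conclusion and perspectives

In the classes considered here, the virtually $\mathbb Z^2$ groups are the only ones beyond the virtually free groups on which robot games are decidable.

Some restriction on the group is needed for such a statement. In a torsion group, the winning set is a subgroup. Fix $v\in V$, start from $H=\{1\}$, and add $vu$ as a generator whenever $u\in U$ and $(vu)^{-1}\in\mathrm{Pre}(H)$. After at most $|U|$ additions we have $\mathrm{Pre}(H)\subseteq H$, so $H=\mathrm{Win}$. The games are thus decidable on torsion groups with decidable subgroup membership, such as the first Grigorchuk group [GW03].

We do not know whether Theorem 1 extends to all finitely presented torsion-free groups. Our methods also leave open the lamplighter group $\mathbb Z/2\mathbb Z\wr\mathbb Z$.

## References

[ABM19] N. Aubrun, S. Barbieri, E. Moutot. The domino problem is undecidable on surface groups. MFCS 2019.

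[AFW15] M. Aschenbrenner, S. Friedl, H. Wilton. *3-Manifold Groups*. EMS, 2015.

[AR13] A. Arul, J. Reichert. The complexity of robot games on the integer line. QAPL 2013. arXiv:1301.7700.

[Bar23] L. Bartholdi. The domino problem for hyperbolic groups. arXiv preprint, 2023.

[BH99] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[BK05] M. Bonk, B. Kleiner. Quasi-hyperbolic planes in hyperbolic groups. *Proc. Amer. Math. Soc.* 133, 2005.

[Cac02] T. Cachat. Symbolic strategy synthesis for games on pushdown graphs. ICALP 2002.

[Can84] J. Cannon. The combinatorial structure of cocompact discrete hyperbolic groups. *Geom. Dedicata* 16, 1984.

[DR13] L. Doyen, A. Rabinovich. Robot games. Research report, LSV, ENS Cachan, 2013.

[Dun85] M. Dunwoody. The accessibility of finitely presented groups. *Invent. Math.* 81, 1985.

[EM79] A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8, 1979.

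[GW03] R. Grigorchuk, J. Wilson. A structural property concerning abstract commensurability of subgroups. *J. London Math. Soc.* 68, 2003.

[HHNP14] V. Halava, T. Harju, R. Niskanen, I. Potapov. Weighted automata on infinite words in the context of Attacker-Defender games. arXiv:1411.4796.

[KL05] D. Kuske, M. Lohrey. Logical aspects of Cayley-graphs: the group case. *Ann. Pure Appl. Logic* 131, 2005.

[LS10] M. Lohrey, B. Steinberg. Submonoids and rational subsets of groups with infinitely many ends. *J. Algebra* 324, 2010.

[Mou88] G. Moussong. *Hyperbolic Coxeter Groups*. PhD thesis, Ohio State University, 1988.

[MS85] D. Muller, P. Schupp. The theory of ends, pushdown automata, and second-order logic. *Theoret. Comput. Sci.* 37, 1985.

[MV00] G. Margulis, E. Vinberg. Some linear groups virtually having a free quotient. *J. Lie Theory* 10, 2000.

[NPR16] R. Niskanen, I. Potapov, J. Reichert. Undecidability of two-dimensional robot games. MFCS 2016. arXiv:1604.08779.

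[NPR20] R. Niskanen, I. Potapov, J. Reichert. On decidability and complexity of low-dimensional robot games. *J. Comput. System Sci.* 107, 124–141, 2020.

[Rei15] J. Reichert. *Reachability Games with Counters: Decidability and Algorithms*. PhD thesis, ENS Cachan, 2015.

[Tuk96] P. Tukia. Spaces and arcs of bounded turning. *Michigan Math. J.* 43, 1996.
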